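# On the Worst Number of Simulations in Monte Carlo Maximum Likelihood for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo Maximum Likelihood (MCML) appears safe once the latent variables are simulated at a $\sqrt n$-consistent estimate: any number $s$ of simulations then gives a consistent estimator, and the asymptotic Monte Carlo variance is proportional to $1/s$. This paper asks which value of $s$ is the worst, and how bad it is. Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of the complete information relative to the observed information. We show that, in large samples, the distance from the MCML estimate to the maximum likelihood estimate *increases* like $(2\log s/\kappa_1)^{1/2}$ standard errors until it reaches $\{\log_+(\kappa_2\cdots\kappa_d/\kappa_1)\}^{1/2}$, and only then collapses. This holds up to additive terms that are bounded uniformly in the eigenvalues, even if the simulations are run at the maximum likelihood estimate itself. The worst error is therefore bounded over all models if and only if $d\le2$. We also determine the worst inflation of the likelihood ratio statistic, a limit in which iterated MCML moves forever by steps of constant length, and the exponent of the mean squared error, whose decay is slower than $1/s$ when $\kappa_1>2$.

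**Keywords**

Fraction of Missing Information, Importance Sampling, Likelihood Ratio Test, Monte Carlo Maximum Likelihood, Stochastic EM

**Running Headline**

The Worst Number of Simulations in MCML

## 1 Introduction

The MCML method of Geyer and Thompson (1992) replaces an intractable likelihood ratio by an average of $s$ complete data likelihood ratios, simulated at one parameter value $\varphi$, and maximizes this average. Geyer (1994) proved that, for fixed data, the result converges to the maximum likelihood estimate (MLE) at rate $s^{-1/2}$. Douc *et al.* (2002) showed that the variance in this limit theorem is exponential in the sample size $n$ when $\varphi$ is fixed. They also showed that the exponential factor disappears when $\varphi$ is an independent $\sqrt n$-consistent estimate, and that consistency then holds for every choice of $s$.

If every $s$ is allowed, which one is the worst? The variance formula suggests $s=1$. However, the simulated likelihood is a sum of $s$ narrow bumps, one for each completed data set, and their heights are heavy tailed. More simulations improve the approximation near $\varphi$, but they also create tall bumps further away. We find that this second effect is uniformly under control with one or two parameters. With three or more, it can make the error an arbitrarily large number of standard errors.

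Earlier theory does not detect this effect. The limit theorems of Geyer (1994), and those of Sung and Geyer (2007) and Miasojedow *et al.* (2016) for related estimators, fix the model and let the simulation size diverge. Chatterjee and Diaconis (2018) determine the sample size needed by importance sampling for a given target, through a Kullback divergence. That divergence is zero for the target of interest when $\varphi$ is the MLE. The domination of a sum of exponentials by its largest terms is familiar from the random energy model (Derrida, 1981; Ben Arous *et al.*, 2005). Here the direction of the exponential tilt is chosen after the simulations have been seen, which is why the dimension matters. To our knowledge, the worst case over $s$ has not been studied.

Section 2 gives a large sample approximation that is uniform in $s$, and Section 3 illustrates it in a Gaussian model where it is exact. Section 4 contains the main results, on the location and the height of the simulated maximum. Section 5 treats iterated MCML and the mean squared error. Proofs are in the Appendix.

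As in Douc *et al.* (2002), the complete data are i.i.d., the simulations are exact and independent, and the MCML estimate is the *global* maximizer of the simulated likelihood.

## 2 A limit that is uniform in the number of simulations

### 2.1 The algorithm and the assumptions

Let the complete data density be $f(y,z;\theta)=g(y;\theta)p(z|y;\theta)$, for $\theta\in\Theta\subset\mathbb R^d$, with true value $\theta_*$. Write $g_n(\theta)=\prod_{i\le n}g(Y_i;\theta)$ and let $\hat\theta_n$ be the MLE. The ratio $l_{\varphi,n}(\theta)\triangleq g_n(\theta)/g_n(\varphi)$ is estimated by

$$\hat l^s_{\varphi,n}(\theta)\triangleq\frac1s\sum_{k=1}^s\prod_{i=1}^n\frac{f(Y_i,Z_i^k;\theta)}{f(Y_i,Z_i^k;\varphi)},$$

where the $Z_i^k$ are drawn independently from $p(\cdot|Y_i;\varphi)$. The MCML estimate $\hat\theta^s_{\varphi,n}$ is a measurable maximizer of this function. We assume the following.

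**(H1)** $\Theta$ is compact, $\theta_*$ is an interior point, and $g(y;\cdot)$ is positive and continuous. For a positive definite matrix $I_g$ and some $c>0$:

- $\sqrt n(\hat\theta_n-\theta_*)$ converges in law to $N(0,I_g^{-1})$;
- $\log\{g_n(\hat\theta_n+h/\sqrt n)/g_n(\hat\theta_n)\}\to-h^TI_gh/2$ in probability, uniformly on compact sets;
- with probability tending to one, $g_n(\theta)\le g_n(\hat\theta_n)e^{-cn|\theta-\hat\theta_n|^2}$ on $\Theta$.

**(H2)** On an open set containing $\Theta$, $p(z|y;\cdot)$ is positive and of class $C^{d+1}$. On this set, for $1\le|\alpha|\le d+1$,

$$E_\theta[\partial_\theta^\alpha p/p\mid y]=0,\qquad E_\theta[(\partial_\theta^\alpha p/p)^4\mid y]\le B(y),$$

where $B\ge1$ and $EB(Y)<\infty$.

The three properties in (H1) are the usual consequences of identifiability and dominated smoothness of the observed model.

Let $I_p(y;\theta)$ be the Fisher information of $p(\cdot|y;\theta)$. Put $I_p\triangleq EI_p(Y;\theta_*)$ and $I_c\triangleq I_g+I_p$. Choose a matrix $J$ such that

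$$J^TJ=I_g,\qquad J^TKJ=I_c,\qquad K=\mathrm{diag}(\kappa_1,\dots,\kappa_d),\quad\kappa_1\ge\dots\ge\kappa_d\ge1 .$$

The diagonal entries $F_j=1-1/\kappa_j$ of $F\triangleq I-K^{-1}$ are the fractions of missing information of Dempster *et al.* (1977). The coordinate $u=\sqrt nJ(\theta-\hat\theta_n)$ measures the displacement from the MLE in standard errors. For an initial value $\varphi_n$, define

$$\xi_n\triangleq\sqrt nJ(\varphi_n-\hat\theta_n),\qquad H_{n,s}\triangleq\sqrt nJ(\hat\theta^s_{\varphi_n,n}-\hat\theta_n),\qquad G_{n,s}\triangleq\frac{\max\hat l^s_{\varphi_n,n}}{\max l_{\varphi_n,n}} .$$

### 2.2 The limiting surface

Let $M(u)\triangleq e^{-|u|^2/2}$. For $\xi\in\mathbb R^d$ and independent $W_k\sim N(0,K-I)$, put

$$M_s(u)\triangleq\frac{M(u)}s\sum_{k=1}^s\exp\Big\{(u-\xi)^TW_k-\tfrac12(u-\xi)^T(K-I)(u-\xi)\Big\}.\tag1$$

Then $EM_s=M$ and $M_s(\xi)=M(\xi)$. With $|v|_K^2=v^TKv$, completing the square gives

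$$M_s(u)=\frac1s\sum_{k=1}^sw(U_k)\,e^{-|u-U_k|_K^2/2},\qquad w(v)\triangleq e^{(|v-\xi|_K^2-|\xi|^2)/2},\tag2$$

where $U_k=F\xi+K^{-1}W_k\sim N(F\xi,FK^{-1})$. Thus the $k$th simulation contributes a bump of height $w(U_k)/s$, centered at its complete data MLE $U_k$.

Let $G_s\triangleq\max M_s$. The maximizer $H_s$ is almost surely unique (Appendix A). We write $H_s(\xi)$ and $G_s(\xi)$ when the dependence on $\xi$ matters.

**Theorem 1** *Assume* (H1)–(H2). *Let $\varphi_n\in\Theta$ be random, possibly depending on the observations, with $\sqrt n(\varphi_n-\theta_*)=O_P(1)$. For a bounded continuous $\psi$, put $\Psi_s(\xi)=E\psi(H_s(\xi),G_s(\xi))$. Then*

$$\sup_{s\ge1}\big|E[\psi(H_{n,s},G_{n,s})\mid Y_{1:n},\varphi_n]-\Psi_s(\xi_n)\big|\to0\quad\text{in probability.}$$

*Moreover, $(H_{n,s_n},G_{n,s_n})\to(0,1)$ in probability whenever $s_n\to\infty$.*

The last assertion gives asymptotic efficiency, and it allows $\varphi_n$ to depend on the data. Douc *et al.* (2002, Section 5) left both points open. For our purpose, the uniformity in $s$ reduces the search for the worst $s$ to the study of (2).

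## 3 A Gaussian illustration

Take $d$ independent copies of the example of Douc *et al.* (2002). In copy $j$, the observed and latent variables are jointly normal, with means $\theta_j$ and $0$, unit variances, and correlation $\rho_j$. Then $\kappa_j=1/(1-\rho_j^2)$, so every $K$ occurs. Assumptions (H1)–(H2) hold on a compact neighborhood of $\theta_*$. If the maximization is over $\mathbb R^d$, formula (1) is exact for every $n$.

Let $d=10$ and $\rho_j=0.9$, and simulate at the MLE itself, so that $\xi=0$. The expected number of bumps more than $t$ times as tall as the true maximum is

$$N_s(t)=s\,P\{\chi^2_{10}>2\log(st)/0.81\}.$$

For $t\ge1$, their centers are at least $(0.38\log s)^{1/2}$ standard errors from the MLE.

| $s$ | $10$ | $10^3$ | $10^6$ | $10^{20}$ | $10^{25}$ | $10^{30}$ |
|---|---|---|---|---|---|---|
| $N_s(1)$ | 8.4 | 73 | 177 | 9.5 | 1.5 | 0.21 |
| $(0.38\log s)^{1/2}$ | 0.9 | 1.6 | 2.3 | 4.2 | 4.7 | 5.1 |

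With one simulation, the root mean squared error is 1.24 standard errors. With a million, the asymptotic covariance $(K-I)/s$ predicts 0.007. Yet $N_{10^6}(10)\approx18$: on average, eighteen bumps are more than ten times as tall as the true maximum, and all of them are centered more than 2.4 standard errors away. The importance weights at the MLE are exactly equal, so they give no warning.

## 4 The worst number of simulations

### 4.1 Location of the maximum

Define

$$r_s\triangleq\Big(\frac{2\log s}{\kappa_1}\Big)^{1/2},\qquad\Delta\triangleq\max\Big\{0,\ \log\frac{\kappa_2\cdots\kappa_d}{\kappa_1}\Big\},$$

with empty products equal to one.

**Theorem 2** *Fix $d\ge1$, $R>0$ and $\epsilon\in(0,1)$. There is a constant $C_0=C_0(d,R,\epsilon)$ such that, for every $K$, every $|\xi|\le R$ and every $s\ge1$, each of the following holds with probability at least $1-\epsilon$:*

*(a) $|H_s|\le\min(r_s,\sqrt\Delta)+C_0$;*

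*(b) $|H_s|\ge r_s-C_0$, provided that $r_s\le\sqrt\Delta-C_0$;*

*(c) $|H_s|\le\epsilon$, provided that $r_s\ge\sqrt\Delta+C_0$.*

Since $r_1=0$ and $r_{s+1}-r_s\le(2\log2)^{1/2}$, the worst error over $s$ is $\sqrt\Delta+O_P(1)$ standard errors. As $\Delta\to\infty$, it occurs at $\log s\sim\kappa_1\Delta/2$. To first order, this is also the point beyond which MCML becomes accurate.

For $d\le2$ we always have $\Delta=0$. The error is then bounded in probability, whatever the number of simulations and however much information is missing.

For $d\ge3$ and $K=\kappa I$, we have $\Delta=(d-2)\log\kappa$. The worst error is unbounded as $\kappa\to\infty$, and the collapse occurs at

$$s=\kappa^{(1+o(1))(d-2)\kappa/2}.$$

By comparison, the asymptotic covariance at $\xi=0$ is small as soon as $s\gg\kappa$.

### 4.2 Height of the maximum

The height is governed by a different quantity, $\Lambda\triangleq\log(\kappa_3\cdots\kappa_d)$. The two largest eigenvalues do not enter it.

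**Theorem 3** *Fix $d$, $R$ and $\epsilon$ as above. There is a constant $C_0=C_0(d,R,\epsilon)$ such that, for every $K$ and every $|\xi|\le R$:*

*(a) $P(2\log G_s\le\Lambda+C_0)\ge1-\epsilon$ for every $s$;*

*(b) $P(2\log G_s\ge\Lambda-C_0)\ge1-\epsilon$ if $d\ge3$ and $s=\lceil e^{\kappa_2}\rceil$.*

To test a simple hypothesis, it is natural to simulate at the null value. Under the null, the statistic is $LR_{n,s}\triangleq2\log\max\hat l^s_{\theta_*,n}$. Its limit is $\chi^2_d$ both for $s=1$ and for $s\to\infty$. Between these extremes, the dimension decides whether a universal critical value exists.

**Corollary 1** *If $d\le2$, every model satisfying* (H1)–(H2) *obeys*

$$\limsup_{n\to\infty}\ \sup_{s\ge1}P(LR_{n,s}>x)\le6e^{-x/2},\qquad x>0 .$$

*If $d\ge3$, then for every $x$ and $\epsilon>0$ there are such a model and a fixed $s$ with $\liminf_nP(LR_{n,s}>x)\ge1-\epsilon$.*

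Fractions of missing information also govern the null laws of multiple imputation tests (Chan and Meng, 2022). Those tests average log-likelihoods, and so do not involve the heavy tailed heights in (2).

## 5 Iteration and mean squared error

### 5.1 Iterated MCML

Geyer (1996) proposes using each MCML estimate as the next simulation point. In our coordinates this is the Markov chain $\xi^{(j+1)}=H_s(\xi^{(j)})$, with fresh simulations at each step. Douc *et al.* (2002) note that their analysis does not cover it.

**Theorem 4** *Let $d\ge3$ and $K=\kappa I$. Suppose that $\kappa\to\infty$, $r_s\to r\in(0,\infty)$ and $\xi_\kappa\to\xi$. Then $H_s(\xi_\kappa)$ converges in law to $\xi+r\omega$, where $\omega$ has density proportional to $e^{-r\xi^T\omega}$ on the unit sphere.*

*The iterates therefore converge, in finite dimensional distributions, to the Markov chain with this transition. That chain is reversible with respect to the law of $X+r\omega_0/2$, where $X\sim N(0,I/2)$ and $\omega_0$ is an independent uniform unit vector.*

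The limiting chain never settles: every step has length exactly $r$. Under the stated invariant law, its mean squared distance to the MLE is $d/2+r^2/4$.

For $s=1$, iterated MCML is stochastic EM (see Nielsen, 2000). By (2), it is an autoregression with stationary mean squared distance $\sum_jF_j/(1+F_j)<d/2$. In this limit, about $e^{\kappa r^2/2}$ simulations per iteration thus give less accurate stationary iterates than one simulation.

### 5.2 Large numbers of simulations

Beyond the threshold of Theorem 2, tall bumps are rare. They can still dominate the mean squared error, in any dimension.

**Theorem 5** *Fix $K$ and $\xi$, and let $s\to\infty$. If $\kappa_1<2$, then $E|H_s|^2=O(1/s)$. If $\kappa_1\ge2$, then*

$$E|H_s|^2=s^{-1/(\kappa_1-1)+o(1)} .$$

When more than half of the information is missing in some direction, the asymptotic variance therefore understates the mean squared error by a power of $s$. In the example simulated by Douc *et al.* (2002), with $d=1$ and $\rho=0.9$, the exponent is $19/81\approx0.23$.

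## 6 Conclusion

A good initial value removes the dependence of MCML on the sample size, but it does not make more simulation uniformly better. The worst error is $\sqrt\Delta+O_P(1)$ standard errors, and the worst inflation of the likelihood ratio statistic is $\Lambda+O_P(1)$. Both are bounded over all models exactly when $d\le2$.

These failures come from global maximization, and they quantify the value of the customary advice to search only near $\varphi$. By Lemma 4 below, with $a=r_s/4$, the maximizer over $|u-\xi|\le r_s/2$ is accurate once $r_s$ exceeds a constant. This requires $\log s=O(\kappa_1)$ instead of $\log s\sim\kappa_1\Delta/2$. We have not treated growing $d$, dependent simulations, or the law of the error within the bounded window around $r_s=\sqrt\Delta$.

# Appendix

## A Proofs of Section 2

### A.1 Uniqueness of the maximizer

A coordinate with $\kappa_j=1$ enters (1) only through the factor $e^{-u_j^2/2}$, so we may assume that every $\kappa_j>1$. Then $(W_1,\dots,W_s)$ has a density. The maximum $G_s$ is a finite convex function of this vector, and is therefore differentiable almost surely. At a point of differentiability, every maximizer $u$ satisfies $\sum_k\nabla_{W_k}G_s=(u-\xi)G_s$. This determines $u$.

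### A.2 The uniform approximation

**Proof.** (Theorem 1) There are events of probability tending to one such that, along every sequence of data sets chosen from them:

- $\hat\theta_n\to\theta_*$, and the last two properties in (H1) hold deterministically;
- $n^{-1}\sum_iB(y_i)\le C$ and $n^{-1}\sum_iI_p(y_i;\theta_*)\to I_p$.

Since $\xi_n$ is tight, a subsequence argument reduces the proof to such a sequence, with $\xi_n\to\xi$ and with $s_n$ either constant or tending to infinity. Only the simulations are now random. For one simulation, put

$$q_n(h)\triangleq\prod_i\frac{p(Z_i|y_i;\varphi_n+h/\sqrt n)}{p(Z_i|y_i;\varphi_n)} .$$

*Finite dimensional limits.* We use the standard square root expansion (van der Vaart, 1998, Chapter 7). By (H2), the first and second derivatives of $\sqrt p$ have squared $L^2$ norms at most $CB(y)$. In particular, $|I_p(y;\theta)-I_p(y;\theta_*)|\le CB(y)|\theta-\theta_*|$ near $\theta_*$. Let $\sigma_i$ be the conditional score at $\varphi_n$. Lyapunov's theorem shows that $S_n=n^{-1/2}\sum_i\sigma_i$ converges in law to $N(0,I_p)$.

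Write the $i$th factor of $q_n(h)$ as $(1+\zeta_i)^2$, with $\zeta_i>-1$. For fixed $h$,

$$\zeta_i=\frac{h^T\sigma_i}{2\sqrt n}+e_i,\qquad Ee_i^2\le\frac{CB(y_i)}{n^2},\qquad E\zeta_i=-\tfrac12E\zeta_i^2 .$$

With the fourth moment bound, this gives $\max_i|\zeta_i|=o_P(1)$, $\sum_i\zeta_i^2=h^TI_ph/4+o_P(1)$ and $\sum_i\zeta_i=h^TS_n/2-h^TI_ph/8+o_P(1)$. Hence

$$\log q_n(h)=h^TS_n-\tfrac12h^TI_ph+o_P(1).\tag3$$

Both $q_n(h)$ and its limit are nonnegative with mean one, so the sequence is uniformly integrable. An average of $s_n\to\infty$ independent copies therefore tends to one in probability.

*A bound independent of $s$.* Let $p_n=\prod_ip(Z_i|y_i;\theta)$ and $1\le|\alpha|\le d+1$. Expand $\partial^\alpha p_n/p_n$ by assigning each derivative to an index $i$. Under $\theta$, terms that involve different sets of indices are orthogonal, by (H2). Each set $A$ occurs in at most $C$ terms, each with second moment at most $\prod_{i\in A}B(y_i)$. Thus $E_\theta(\partial^\alpha p_n/p_n)^2\le Cn^{|\alpha|}$. At $\theta=\varphi_n+h/\sqrt n$, it follows that

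$$E|\partial^\alpha q_n(h)|=n^{-|\alpha|/2}E_\theta|\partial^\alpha p_n/p_n|\le C .$$

On a unit cube $Q$, we have $\sup_Q|\chi|\le\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha\chi|$. For large $n$, and all unit cubes meeting $\sqrt n(\Theta-\varphi_n)$, we obtain

$$E\sup_Q(q_n+|\nabla q_n|)\le C.\tag4$$

The same bound holds for an average of any number of copies.

*Conclusion.* Let $M_{n,s}(u)=\hat l^s_{\varphi_n,n}(\theta)/l_{\varphi_n,n}(\hat\theta_n)$. This is $g_n(\theta)/g_n(\hat\theta_n)$ times an average of copies of $q_n(J^{-1}(u-\xi_n))$. By (3), (4) and (H1), $M_{n,s_n}$ converges in law, locally uniformly, to $M_s$ if $s_n=s$ and to $M$ if $s_n\to\infty$.

Summing (4) over cubes against the Gaussian bound in (H1) shows that $E\sup_{|u|\ge r}M_{n,s}(u)\to0$ as $r\to\infty$, uniformly in $s$ and large $n$. Since $M_{n,s}(\xi_n)\to M(\xi)>0$, the maximizers are tight. By uniqueness and continuous mapping, $(H_{n,s_n},G_{n,s_n})$ converges in law to $(H_s(\xi),G_s(\xi))$ or to $(0,1)$.

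The Gaussian surfaces (1) satisfy the same bounds, so $(H_{s_n}(\xi_n),G_{s_n}(\xi_n))$ has the same limit. Both assertions follow. □

## B Proofs of Section 4

In this section, $c$ and $C$ are positive constants that depend only on $d$ and $R$. Unless stated otherwise, $|\xi|\le R$. Put $t_0\triangleq e^{-R^2/2}$, so that $G_s\ge M_s(\xi)\ge t_0$.

### B.1 A maximal inequality

Let $U$ have the law of $U_1$, write $w=w(U)$, and let $V\sim N(0,F)$. Since $\kappa_j(1-F_j)=1$, a coordinate with $\kappa_j>1$ satisfies

$$\kappa_j(v-\xi_j)^2-\xi_j^2-\frac{\kappa_j(v-F_j\xi_j)^2}{F_j}=-\frac{v^2}{F_j}.$$

A coordinate with $\kappa_j=1$ vanishes in both $U$ and $V$, and contributes the factor one to $w$. Hence

$$E[w\,\chi(U)]=(\det K)^{1/2}E\chi(V)\tag5$$

for every measurable $\chi\ge0$. In particular $Ew=(\det K)^{1/2}$. With $T\triangleq\log w(V)$, define

$$m^+_\xi(\ell)\triangleq e^\ell E\min(1,w^2e^{-2\ell})=(\det K)^{1/2}Ee^{-|T-\ell|},$$

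$$m^-_\xi(\ell)\triangleq e^\ell P(w>e^\ell)=(\det K)^{1/2}E[e^{-(T-\ell)};T>\ell].$$

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space with kernel $e^{-|u-v|_K^2/2}$. A bump of height one has norm one. The reproducing property gives

$$\sup|\chi|\le\|\chi\|,\qquad\sup|\nabla\chi|\le\sqrt{\kappa_1}\,\|\chi\| .\tag6$$

If $M_s^A$ is the part of (2) with $U_k\in A$, independence gives

$$E\|M_s^A-EM_s^A\|^2\le s^{-1}E[w^2;U\in A].\tag7$$

**Lemma 1** *For every $\xi$ and $t>0$, with $\ell=\log(st)$,*

$$P\{\sup(M_s-M)>t\}\le m_\xi^+(\ell)/t,\qquad P(G_s\le t)\le\exp\{-m_\xi^-(\ell)/t\}.$$

**Proof.** We use the classical truncation argument, with $A=\{v:w(v)\le st\}$. We have $P(M_s\ne M_s^A)\le sP(w>st)$ and $EM_s^A\le M$. By (6), (7) and Chebyshev's inequality, the first probability is at most

$$sP(w>st)+\frac{E[w^2;w\le st]}{st^2}=\frac{m^+_\xi(\ell)}t .$$

The second bound follows from $G_s\ge\max_kw(U_k)/s$. □

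### B.2 The number of tall bumps

Let

$$D(\ell)\triangleq\frac1{1+|\ell|}\prod_{j=1}^d\min(\kappa_j,1+|\ell|)^{1/2}.$$

The definition gives

$$D(\ell+y)\le(1+|y|)^dD(\ell),\qquad D(\ell)\le e^{\Lambda/2},\qquad D(\ell)\le e^{\Delta/2}\ \text{ for }\ell\ge\kappa_1.\tag8$$

**Lemma 2**

*(a) For all $\xi\in\mathbb R^d$ and $\ell\in\mathbb R$, $m^+_\xi(\ell)\le C(1+|\xi|)^CD(\ell)$.*

*(b) If $|\xi|\le R$, $\kappa_1\ge2$ and $\ell\ge-R^2/2$, then*

$$m^-_\xi(\ell)\ge cD(\ell)\exp\Big\{-\frac{(r(\ell)+C)^2}{2F_1}\Big\},\qquad r(\ell)\triangleq(2\ell_+/\kappa_1)^{1/2}.$$

**Proof.** Let $d'$ be the number of eigenvalues $\kappa_j\ge2$. Then $F_j\in[1/2,1]$ for $j\le d'$.

(a) Write $T=S+S'$, where $S=\frac12\sum_{j\le d'}\kappa_j(V_j-\xi_j)^2$. The remainder $S'$ is independent of $S$, and $E(1+|S'|)^d\le C(1+|\xi|)^{2d}$. By (8), it suffices to prove that, for all real $x$,

$$(\det K)^{1/2}Ee^{-|S-x|}\le C(1+|\xi|^2)D(x).\tag9$$

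Let $\Phi(y)=P(S\le y)$. The variables $V_j$, $j\le d'$, have bounded densities. Thus, for $y\ge1$,

$$(\det K)^{1/2}\Phi(y)\le C\prod_j\min(\kappa_j,y)^{1/2}\le CyD(y).$$

Substitute $v_j=\xi_j+\sqrt y\,z_j$ in the integral defining $\Phi$, and differentiate in $y$. Since $-(v-\xi_j)v\le\xi_j^2/4$,

$$2y\Phi'(y)=E\Big[d'-\sum_{j\le d'}\frac{(V_j-\xi_j)V_j}{F_j}\,;\,S\le y\Big]\le(d+|\xi|^2/2)\,\Phi(y).$$

Splitting according to whether $S\le1$, the left side of (9) is therefore at most

$$Ce^{-|x|}+C(1+|\xi|^2)\int_1^\infty e^{-|y-x|}D(y)\,dy .$$

Now (8) and $D(x)\ge e^{-|x|}$ give (9).

(b) For $\ell<0$ we have $m^-_\xi(\ell)\ge e^\ell m^-_\xi(0)$, so we may assume $\ell\ge0$. Put $x=1+\ell$. Consider the event that

- $|V_j-\xi_j|^2\le\min(1,x/\kappa_j)/d$ for $2\le j\le d'$;
- $|V_j|\le1$ for $j>d'$.

Its probability is at least $c\prod_{j\ge2}\min(1,x/\kappa_j)^{1/2}$. On this event, $T-\frac12\kappa_1(V_1-\xi_1)^2$ lies in $[-C_1,\ell+C_1]$, for some $C_1=C_1(d,R)>0$.

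Given $V_2,\dots,V_d$ in this event, the values $V_1\ge\xi_1$ for which $T-\ell\in(C_1,C_1+1]$ form an interval. Its length is at least $c(\kappa_1x)^{-1/2}$, and it lies in $\{|V_1|\le r(\ell)+C\}$. Hence

$$m_\xi^-(\ell)\ge c\,x^{-1/2}\prod_{j\ge2}\min(\kappa_j,x)^{1/2}\;e^{-(r(\ell)+C)^2/(2F_1)},$$

which implies the claim. □

### B.3 The surface far from and near to the initial value

**Lemma 3** *For $t\ge t_0$ and $r\ge R+2$,*

$$P\Big\{\sup_{|u|\ge r}M_s(u)\ge t\Big\}\le Cr^Ce^{-r^2/2}\,\frac{D(\log st)}t .$$

**Proof.** Choose a 1-net of the sphere of radius $r$, with at most $(1+2r)^d$ points. For a point $b$ of the net, put $M_{s,b}(u)=e^{b^Tu-r^2/2}M_s(u)$. By (1), the function $u\mapsto M_{s,b}(u+b)$ is the surface (1) with $\xi$ replaced by $\xi-b$.

Suppose that $M_s(u)\ge t$ and $|u|\ge r$. If $b$ is within distance one of $ru/|u|$, then $b^Tu\ge r^2-1/2$. Thus $M_{s,b}(u)\ge2t'$, where $t'=\frac12te^{(r^2-1)/2}>1$, and so $\sup\{M_{s,b}(\cdot+b)-M\}>t'$.

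By Lemma 1, Lemma 2(a) and (8), this last event has probability at most

$$m^+_{\xi-b}(\log st')/t'\le Cr^CD(\log st)/t' .$$

Summing over the net completes the proof. □

**Lemma 4** *If $a\ge\sqrt d$ and $r_s\ge2a$, then*

$$E\sup_{|u-\xi|\le r_s-2a}|M_s(u)-M(u)|\le3e^{-(a^2-d)/4}.$$

**Proof.** Put $\tau=(\det K)^{1/2}e^{-\kappa_1a^2/2}$. Since $\log\det K\le d\kappa_1$, we have $\tau\le e^{-(a^2-d)/2}\le1$.

Let $A=\{v:|v-\xi|_K\le\sqrt{\kappa_1}(r_s-a)\}$. On $A$ we have $w(v)\le se^{-\kappa_1a^2/2}$, so the right side of (7) is at most $\tau$.

If $v\notin A$ and $|u-\xi|\le r_s-2a$, then $|u-v|_K\ge a\sqrt{\kappa_1}$. On this ball, therefore,

$$0\le M_s-M_s^A\le e^{-\kappa_1a^2/2}\,s^{-1}\sum_kw(U_k),$$

and the right side has mean $\tau$. The expectation in the lemma is thus at most $\sqrt\tau+2\tau$. □

### B.4 Location of the maximum

**Proof.** (Theorem 2)

(a) Suppose first that $\kappa_1<2$ or $r_s\ge\sqrt\Delta+2$. In either case $D(\log st_0)\le Ce^{\Delta/2}$, by (8). Lemma 3 with $t=t_0$ gives, for $x\ge R+2$,

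$$P(|H_s|\ge\sqrt\Delta+x)\le C(\sqrt\Delta+x)^Ce^{-x\sqrt\Delta-x^2/2}.$$

This tends to zero as $x\to\infty$, uniformly in $\Delta$. It proves (a) in both cases, since $\Delta\le d\log2$ when $\kappa_1<2$.

Now suppose that $\kappa_1\ge2$ and $r_s\le\sqrt\Delta+2$. Let $t_0\le t\le3(\det K)^{1/2}$ and $\ell=\log st$. Since $\Delta\le\log\det K\le d\kappa_1$, we have $r(\ell)\le r_s+C\le C'\sqrt{\kappa_1}$. Also $1/F_1\le1+2/\kappa_1$. Lemma 2(b) therefore gives

$$m^-_\xi(\ell)\ge cD(\ell)e^{-(r_s+C)^2/2}.\tag{10}$$

Put $L=\log(2/\epsilon)$, and let $t$ be the smallest number at least $t_0$ such that $sP(w>st)\le L$. The law of $w$ is continuous, so either $t=t_0$ or equality holds. In the second case, Markov's inequality gives $t\le(\det K)^{1/2}/L$. In both cases (10) applies, and $P(G_s<t)\le\epsilon/2$, by $G_s\ge t_0$ or by Lemma 1.

Since $m^-_\xi(\ell)/t\le L$, Lemma 3 and (10) yield, for $x\ge R+2$,

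$$P(|H_s|\ge r_s+x)\le\frac\epsilon2+CL(r_s+x)^C\exp\Big\{\frac{(r_s+C)^2-(r_s+x)^2}2\Big\}.$$

The last term tends to zero as $x\to\infty$, uniformly in $r_s$. This proves (a).

For the other two parts, put $\eta=(1-e^{-\epsilon^2/2})/2$. By Lemma 4, there is an $a=a(d,\epsilon)\ge\sqrt d$ such that, whenever $r_s\ge2a$, with probability at least $1-\epsilon/2$,

$$|M_s(u)-M(u)|\le\eta\quad\text{for all }|u-\xi|\le r_s-2a.\tag{11}$$

(b) We may assume $r_s\ge2a$, as the claim is otherwise trivial for $C_0\ge2a$. Suppose that $\sqrt\Delta\ge r_s+x$, with $x$ large. Then $\kappa_1\ge2$. Also $\ell=\log3s\ge\kappa_1$, so

$$D(\ell)=\frac{(\det K)^{1/2}}{1+\ell}\ge c\,r_s^{-2}e^{\Delta/2}.$$

By (10), $m^-_\xi(\ell)\ge cr_s^{-2}\exp\{[(r_s+x)^2-(r_s+C)^2]/2\}$. This diverges as $x\to\infty$, uniformly in $r_s$. For $x$ large enough, Lemma 1 gives $G_s>3$ with probability at least $1-\epsilon/2$. Together with (11), this forces $|H_s|\ge r_s-2a-R$.

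(c) Apply (a) with $\epsilon/2$. If $r_s-\sqrt\Delta$ is large enough, both $0$ and $H_s$ lie in the ball of (11) with probability at least $1-\epsilon/2$. When (11) also holds,

$$M(H_s)\ge M_s(H_s)-\eta\ge M_s(0)-\eta\ge1-2\eta=e^{-\epsilon^2/2}.$$

Hence $|H_s|\le\epsilon$. □

### B.5 Height of the maximum

**Proof.** (Theorem 3) Lemma 1, Lemma 2(a) and (8) give $P(G_s>1+t)\le Ce^{\Lambda/2}/t$, which proves (a).

For (b), let $t=\delta e^{\Lambda/2}$, where $\delta=\delta(d,R,\epsilon)\in(0,1)$ is chosen below. If $\kappa_2<2$ or $t<1$, then $\Lambda$ is bounded and $G_s\ge t_0$ suffices. Otherwise $\ell=\log st$ lies in $[\kappa_2,C\kappa_2]$. Thus $D(\ell)\ge ce^{\Lambda/2}$ and $r(\ell)\le C$. Lemmas 1 and 2(b) give $P(G_s\le t)\le e^{-c/\delta}$, which is at most $\epsilon$ for small $\delta$. □

**Proof.** (Corollary 1) Here $\xi_n$ converges in law to $\xi\sim N(0,I)$, and

$$LR_{n,s}=|\xi_n|^2+2\log G_{n,s}+o_P(1),$$

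with a remainder that does not depend on $s$. By Theorem 1, the limit is $|\xi|^2+2\log G_s(\xi)$ for fixed $s$, and $|\xi|^2$ when $s_n\to\infty$. By taking subsequences, it suffices to bound these limits. For $d\ge3$, apply Theorem 3(b) to the Gaussian model with $K=\kappa I$, choosing first $R$ and then $\kappa$ large.

For $d\le2$, put $\tilde w=e^{|\xi|^2/2}w=e^{|U-\xi|_K^2/2}$. Unconditionally, $U-\xi=K^{-1}(W_1-\xi)\sim N(0,K^{-1})$. Both $\tilde w$ and $e^{|\xi|^2/2}$ therefore have the law of $e^{\chi_d^2/2}$, whose tail at $y$ is at most $1/y$. Lemma 1, applied conditionally on $\xi$, gives

$$P\big(e^{|\xi|^2/2}G_s>t_1+t_2\big)\le\frac1{t_1}+sE\min\Big(1,\frac{\tilde w^2}{s^2t_2^2}\Big)\le\frac1{t_1}+\frac2{t_2}.$$

Take $t_1=t_2=e^{x/2}/2$. □

## C Proofs of Section 5

### C.1 Iterated MCML

**Proof.** (Theorem 4) Put $\Gamma=\kappa^{(d-2)/2}=e^{\Lambda/2}$, which tends to infinity, and let $a_k=w(U_k)/(s\Gamma)$. Let $\gamma$ be the density of $V$. Fix $x>0$ and a bounded continuous $\chi$, and put $\ell=\log(s\Gamma x)$.

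Use (5) and polar coordinates $V=\xi_\kappa+z\omega$, in which $dv=\kappa^{-1}z^{d-2}\,dT\,d\omega$. This gives

$$sE[\chi(U_1);a_1>x]=\frac1x\int_0^\infty e^{-y}\int(\chi\gamma)(\xi_\kappa+z\omega)\,z^{d-2}\,d\omega\,dy,$$

where $z^2=(2\ell+2y+|\xi_\kappa|^2)/\kappa\to r^2$. The inner integrand is bounded, so the limit is $x^{-1}\int\chi\,d\nu$. Here $\nu$ is the image of $(2\pi)^{-d/2}r^{d-2}M(\xi+r\omega)\,d\omega$ under $\omega\mapsto\xi+r\omega$.

By the Poisson approximation to the binomial, the points $(U_k,a_k)$ above any positive height converge in law to a Poisson process with intensity $\nu\otimes x^{-2}dx$. Its locations are almost surely distinct, and so are its heights. Its highest point has location law $\nu/\nu(\mathbb R^d)$, which is the law in the theorem.

It remains to show that the tallest bump locates $H_s$. Let $A=\{v:w(v)\le s\Gamma\delta\}$. By (7), Lemma 2(a) and (8),

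$$E\|M_s^A-EM_s^A\|^2\le\Gamma\delta\,m^+_{\xi_\kappa}(\log s\Gamma\delta)\le C\Gamma^2\delta .$$

Since $EM_s^A\le1$, we obtain $E\sup M_s^A/\Gamma\le1/\Gamma+C\sqrt\delta$. With probability arbitrarily close to one, for small $\delta$ and then large $\kappa$, $\sup M_s^A/\Gamma$ is less than half the gap between the two largest $a_k$.

For fixed $\delta$, the other bumps are tight in number and in normalized height. Their centers are separated in the limit, and their width $\kappa^{-1/2}$ tends to zero. Outside any fixed neighborhood of the tallest center, their normalized sum is thus at most the second largest $a_k$ plus $o_P(1)$. Hence the distance from $H_s$ to that center tends to zero in probability.

The convergence holds for every sequence $\xi_\kappa\to\xi$, so it extends to finitely many iterations by induction.

Finally, put $\xi^\pm=X\pm r\omega_0/2$. This pair is exchangeable, and $\xi^+=\xi^-+r\omega_0$. The density of $(\xi^-,\omega_0)$ is proportional to $\exp\{-|\xi^-|^2-r\omega_0^T\xi^-\}$. So the law of $\xi^+$ given $\xi^-$ is the stated transition, which proves reversibility. □

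### C.2 Mean squared error

**Proof.** (Theorem 5) Constants may now depend on $K$, $\xi$ and the exponent $\beta$ below. The case $K=I$ is trivial. Otherwise, put $\beta_0=1/F_1=1+1/(\kappa_1-1)$. The vector $K^{1/2}(U-\xi)$ is Gaussian with covariance $F$, so $P(w>x)=x^{-\beta_0+o(1)}$.

Let $e_s=\|M_s-M\|$. For centered i.i.d. Hilbert space variables and $\beta>1$, the Marcinkiewicz–Zygmund inequality states that $E\|\sum_{k\le s}X_k\|^\beta\le C_\beta s^{\max(1,\beta/2)}E\|X_1\|^\beta$ (see Ledoux and Talagrand, 1991). Hence

$$Ee_s^\beta\le Cs^{-\min(\beta-1,\beta/2)},\qquad1<\beta<\beta_0.\tag{12}$$

*Upper bounds.* If $e_s\le1/4$, then $M(H_s)\ge1/2$. Since $\nabla M_s(H_s)=0$, (6) gives $|H_s|M(H_s)\le\sqrt{\kappa_1}e_s$, so $|H_s|\le2\sqrt{\kappa_1}e_s$. Lemma 3 and (8) give $E[|H_s|^2;|H_s|^2>4\log s]=O(1/s)$. Therefore

$$E|H_s|^2\le CE[e_s^2;e_s\le1/4]+4\log s\;P(e_s>1/4)+O(1/s).$$

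If $\kappa_1<2$, then $\beta_0>2$. Using (12) with $\beta=2$ in the first term and $\beta\in(2,\beta_0)$ in the second gives $O(1/s)$. If $\kappa_1\ge2$, the bound is $O(s^{1-\beta}\log s)$ for every $\beta\in(1,\beta_0)$.

*Lower bound.* Let $A_k$ be the event that the $k$th bump in (2) has height above 3, while the sum of the others is at most 2 everywhere. These events are disjoint. By independence and (12), each has probability $(1-o(1))P(w>3s)$.

On $A_k$, the $k$th bump must take at least a third of its height at $H_s$. Hence $|H_s-U_k|\le(2\log3)^{1/2}<2$. Also $|U_k-\xi|\ge r_s$. It follows that

$$P(|H_s|\ge r_s-|\xi|-2)\ge(1-o(1))\,sP(w>3s)=s^{1-\beta_0+o(1)} .$$

Since $r_s\to\infty$, this matches the upper bound when $\kappa_1\ge2$. □
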